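\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cN}{\mathscr{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
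\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On identifying the number of factors of\\ rough stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Schied [\textit{arXiv 2504.09276}] estimate the Hurst parameter $H$ of a single drifted fractional Brownian motion $X$ from discrete observations of the integrated variance $\int_0^t g(X_s)\,ds$. This paper asks whether the same observations show how many fractional Brownian motions drive the volatility. We let $g$ be an unknown real-analytic function and $X$ a fractional Brownian motion of unknown dimension, with one Hurst parameter for all coordinates and possibly with a drift that preserves absolute continuity. For $H\le 1/4$, we construct a strongly consistent estimator of the number of factors on which $g$ depends. For $H>1/4$, we prove that no consistent estimator exists. The second statement follows from a theorem on the absolute continuity of nonlinear images of fractional Brownian motion. In particular, fractional Bessel processes of different dimensions $d,d'\ge4$ with the same positive starting point have equivalent laws on $[0,1]$ if $H>1/4$ and singular laws if $H\le1/4$.
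\end{abstract}

\section{Introduction and statement of the main results}

Let the price of an asset satisfy
\begin{equation*}
dS_t=\sigma_tS_t\,dB_t
\end{equation*}
for a Brownian motion $B$ and a continuous adapted volatility $\sigma$. Since the work of Gatheral, Jaisson and Rosenbaum \cite{GJR}, it has been common to take $\sigma_t^2=g(X_t)$, where $X$ is a fractional Brownian motion with drift and the Hurst parameter $H$ is about $0.1$. Neither $X$ nor $\sigma$ is observed. What prices provide is the integrated variance
\begin{equation}\label{eq Y}
Y_t=\langle\log S\rangle_t=\int_0^tg(X_s)\,ds,\qquad 0\le t\le1,
\end{equation}
which we suppose to be known on the dyadic partition $\bT_n=\{k2^{-n}:0\le k\le2^n\}$.

Statistical work on rough volatility has concentrated on $H$. Bolko et al.\ \cite{Bolko} and Fukasawa et al.\ \cite{Fukasawa} estimate it in log-normal models, and Chong et al.\ \cite{ChongCLT,ChongMinimax} obtain central limit theorems and minimax rates. The estimator of Han and Schied \cite{HSderivative,HSrate} needs no knowledge of $g$. By \cite[Theorem 1.2]{HSrate}, it converges almost surely at the rate $\sqrt n\,2^{-(H/2\wedge1/4)n}$ whenever $g\in C^2(\bR)$ and $\int_0^1g'(X_s)^2ds>0$. The proof removes the drift by absolute continuity \cite{HSgirsanov} and bounds the effect of the curvature of $g$ as an error term.

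The main structural assumption left in \cite{HSrate} is that $X$ is one-dimensional. Many models use several factors; sums of squares of Gaussian processes, as in the Volterra Wishart model \cite{AbiJaber}, are one example. It is therefore natural to ask whether the data can confirm the one-factor assumption and, more generally, whether they determine the number of factors. For an observed multivariate semimartingale, the rank of the diffusion matrix can be inferred \cite{JacodPodolskij}. Here, however, we see only one scalar function of the factors, and that function is unknown.

For $H=1/2$, the answer is negative, because Bessel processes of all dimensions $d\ge2$ with a common positive starting point have equivalent laws on $[0,1]$. We will show that it remains negative for every $H>1/4$ and becomes positive for $H\le1/4$, the range that contains the empirical estimates. The missing information is carried by the curvature term.

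Throughout, $W^H$ is a fractional Brownian motion in $\bR^d$ with independent coordinates, each having increments of variance $|t-s|^{2H}$.

\begin{definition}\label{def model}
A \textit{model} consists of $H\in(0,1)$, $d\in\bN$, a connected open set $G\subset\bR^d$, a nonconstant real-analytic function $g:G\to\bR$, and a continuous $G$-valued process $(X_t)_{0\le t\le1}$. The law of $X$ is required to be absolutely continuous with respect to the law of $\xi+W^H$ for some, possibly constant, random vector $\xi$ independent of $W^H$. The \textit{number of factors} of the model is
\begin{equation*}
\nu(g):=\dim\operatorname{span}\{\nabla g(x):x\in G\}.
\end{equation*}
\end{definition}

For $G=\bR^d$, the number $\nu(g)$ is the least number of linear forms in which $g$ can be expressed. Constant correlations between the factors can be absorbed into $g$. By \cite{HSgirsanov}, the coordinates of $X$ may be independent fractional Ornstein--Uhlenbeck processes, so the model of \cite{GJR} and its multifactor versions are included. In every model, $Y$ is given by \eqref{eq Y}.

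\begin{theorem}\label{thm main}
\begin{enumerate}
\item[\rm(a)] There are estimators $\cN_n$, depending only on $(Y_t)_{t\in\bT_n}$, such that in every model with $H\le1/4$,
\begin{equation*}
\cN_n(Y)=\nu(g)\quad\text{for all sufficiently large $n$,}\qquad\bP\text{-a.s.}
\end{equation*}
They use no knowledge of $H$, $g$ or the drift, and no bound on $d$.
\item[\rm(b)] Consider any model with $H>1/4$, $G=\bR^d$ and $X=x_0+W^H$. For every integer $q\ge4$, there is a second model, with the same $H$ and at least $q$ factors, in which the law of $Y$ is absolutely continuous with respect to its law in the first. In particular, estimators that converge in probability to $\nu(g)$ in the first model converge to that same value in the second, even if they use the entire path of $Y$.
\end{enumerate}
\end{theorem}

The threshold comes from the following expansion, which we prove for $H\le1/4$:
\begin{equation}\label{eq intro expansion}
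\varepsilon^{-2H}\int_0^{1-\varepsilon}(\sigma^2_{t+\varepsilon}-\sigma^2_t)^2dt=\int_0^1|\nabla g(X_t)|^2dt-\frac{\varepsilon^{2H}}4\int_0^1|\nabla^2g(X_t)|^2dt+\cO_\bP\big(\varepsilon^{3H}+\varepsilon^{1/2}\big).
\end{equation}
Here, matrices carry the Frobenius norm. The curvature term exceeds the noise if $H<1/4$, and for $H=1/4$ it can still be extracted by averaging over scales. If $g(x)=|x|^2$, it equals $-d\varepsilon^{2H}$. For an arbitrary unknown $g$, we apply the expansion again to the processes it has produced. A geometric argument then shows that no factor can escape this iteration.

Part (b) says that for $H>1/4$ no other statistic can do the job. It rests on our second result. Let $\bW_d$ be the law on $C([0,1];\bR^d)$ of $\xi+W^H$, where $\xi$ is standard normal and independent of $W^H$.

\begin{theorem}\label{thm ac}
Let $U\subset\bR^d$ be nonempty and open, and let $\pi:U\to\bR^m$ be a smooth map with
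\begin{equation}\label{eq submersion}
D\pi(x)D\pi(x)^\top=I_m,\qquad x\in U.
\end{equation}
Define the measure $\mu(A):=\bW_d\big(\{x:x([0,1])\subset U,\ \pi\circ x\in A\}\big)$ on $C([0,1];\bR^m)$.
\begin{enumerate}
\item[\rm(a)] If $H>1/4$, then $\mu\ll\bW_m$. If, in addition, $\pi:U\to\pi(U)$ has a smooth right inverse, then $\mu$ is equivalent to the restriction of $\bW_m$ to $\pi(U)$-valued paths.
\item[\rm(b)] If $H\le1/4$ and $D^2\pi\ne0$ almost everywhere in $U$, then $\mu\perp\bW_m$.
\end{enumerate}
\end{theorem}

The basic example is $\pi(x)=|x|$, for which we can also fix the starting point.

\begin{corollary}\label{cor Bessel}
Let $P_{d,r}$ be the law of the fractional Bessel process $(|x_0+W^H_t|)_{0\le t\le1}$, where $x_0\in\bR^d$ and $|x_0|=r>0$.
\begin{enumerate}
\item[\rm(a)] If $H>1/4$, the restrictions of $P_{1,r},P_{2,r},\dots$ to the strictly positive paths are mutually equivalent. For $d\ge4$, these paths have full $P_{d,r}$-measure.
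\item[\rm(b)] If $H\le1/4$, the laws $P_{1,r},P_{2,r},\dots$ are mutually singular.
\end{enumerate}
\end{corollary}

\begin{remark}
For $H>1/4$, $d\ge4$ and $x_0\ne0$, every almost sure statement about the one-factor variance $(|x_0|+W^H)^2$ thus holds for the $d$-factor variance $|x_0+W^H|^2$. This applies to \cite[Theorem 1.2]{HSrate}.

Theorem \ref{thm ac} also covers the ordered eigenvalues of a real symmetric $m\times m$ matrix with simple spectrum, $m\ge2$. Their gradients are the eigenprojections, which are orthonormal, and the diagonal matrices give a right inverse. So consider a matrix fractional Brownian motion \cite{NualartPerezAbreu} with an independent standard Gaussian initial value. Restricted to paths without collisions, the law of its eigenvalues is equivalent to $\bW_m$ on the ordered paths if and only if $H>1/4$.
\end{remark}

The closest earlier results on absolute continuity are Gaussian. By Cheridito \cite{Cheridito} and van Zanten \cite{vanZanten}, a sum of two independent fractional Brownian motions is equivalent to the rougher one precisely when their Hurst parameters differ by more than $1/4$. Since $\pi(X)$ is locally linear up to a remainder of order $|t-s|^{2H}$, this suggests our threshold. But the remainder is neither Gaussian nor independent of the main term. The Brownian proof by L\'evy's and Girsanov's theorems does not carry over either: Hu and Nualart \cite{HuNualart} showed that the stochastic integral in the equation of the fractional Bessel process is not a fractional Brownian motion in the filtration of $W^H$.

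We use martingales indexed by scale instead of time, a device from renormalization \cite{BBD}. Comparing a martingale with a Gaussian through its bracket is a continuous form of Lindeberg's method; see \cite{EMZ} for related bounds. The special role of $H\le1/4$ for weighted quadratic variations, which underlies \eqref{eq intro expansion}, was found in dimension one by Nourdin \cite{Nourdin} and by Nourdin and R\'eveillac \cite{NourdinReveillac}. Our geometric argument uses the classical differential equations along the kernel of a degenerate Hessian; compare \cite{Ferus,HartmanNirenberg}.

Theorem \ref{thm main} decides what is identifiable. We obtain no rate for $\cN_n$ and do not propose it for samples of realistic size. We also do not claim that $g$ itself is identified, and factors with different Hurst parameters are not covered.

\section{Proof of Theorem \ref{thm main} (a)}\label{sec positive}

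In both proof sections, $C$ denotes a constant that may change from line to line. For smooth functions $f$ and $h$, we use the Bakry--\'Emery operators \cite{BakryEmery}
\begin{equation*}
\Gamma_1(f,h)=\nabla f\cdot\nabla h,\qquad\Gamma_2(f,h)=\tr(\nabla^2f\,\nabla^2h),\qquad\Gamma_if=\Gamma_i(f,f).
\end{equation*}
An \textit{expression} is a finite formula built from the symbol $g$ by real linear combinations, products, $\Gamma_1$ and $\Gamma_2$. An expression does not refer to the dimension, and in each model it defines a real-analytic function on $G$. We write $\cA$ for the set of these functions. The proof proceeds as follows.
\begin{itemize}
\item Lemma \ref{lemma expansion} recovers the paths of $\Gamma_1f(X)$ and $\Gamma_2f(X)$ from the path of $f(X)$.
\item Lemma \ref{lemma rank} identifies $\nu(g)$ as the largest rank of a Hessian in $\cA$.
\item Lemma \ref{lemma finite} reduces the computation of this rank to finitely many tests.
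\item Finally, we carry out these tests on discrete observations.
\end{itemize}

For a bounded Borel function $v$ on $[0,1]$, an interval $J\subset[0,1]$ and $j\in\bN$, let
\begin{equation*}
Q^J_j(H,v):=2^{2Hj}\int_{J\cap[0,1-2^{-j}]}\big(v(t+2^{-j})-v(t)\big)^2dt.
\end{equation*}
Divide $[0,1]$ into $k$ intervals of equal length, and let $p$ be another bounded Borel function. We define step functions whose values on each of these intervals $J$ are
\begin{equation*}
\mathsf A_k(H,v):=kQ_k^J(H,v),\qquad\mathsf B_k(H,v,p):=\frac{4k}{2^k}\sum_{j=1}^{2^k}2^{2Hj}\Big(\int_Jp(t)\,dt-Q_j^J(H,v)\Big).
\end{equation*}

\begin{lemma}\label{lemma expansion}
Let $H\le1/4$, let the law of $X$ be as in Definition \ref{def model}, and let $f$ be smooth on an open set $U\subset\bR^d$. Almost surely on the event that $X$ stays in $U$,
\begin{equation*}
\big\|\mathsf A_k(H,f(X))-\Gamma_1f(X)\big\|_\infty+\big\|\mathsf B_k\big(H,f(X),\Gamma_1f(X)\big)-\Gamma_2f(X)\big\|_\infty=\cO(k^{-H/2}).
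\end{equation*}
\end{lemma}

\begin{proof}
By absolute continuity and conditioning on $\xi$, we may assume that $X=x_0+W^H$. By exhausting $U$ with compact sets, we may assume that $f\in C_c^\infty(\bR^d)$. For $\varepsilon\in(0,1)$ and $t\le1-\varepsilon$, put
\begin{equation*}
w_t=\tfrac12(X_t+X_{t+\varepsilon}),\qquad\zeta_t=\varepsilon^{-H}(X_{t+\varepsilon}-X_t).
\end{equation*}
A Taylor expansion at $w_t$, in which the odd terms cancel, gives
\begin{multline}\label{eq Taylor}
\varepsilon^{-2H}\big(f(X_{t+\varepsilon})-f(X_t)\big)^2=\frac{\Gamma_1f(X_t)+\Gamma_1f(X_{t+\varepsilon})}2-\frac{\varepsilon^{2H}}4\Gamma_2f(w_t)\\
+p_0(w_t,\zeta_t)+\varepsilon^{2H}p_1(w_t,\zeta_t)+\cO\big(\varepsilon^{4H}(1+|\zeta_t|^6)\big),
\end{multline}
where, with all derivatives taken at $w$,
\begin{equation*}
p_0(w,z)=(\nabla f\cdot z)^2-\Gamma_1f,\qquad p_1(w,z)=\tfrac1{12}(\nabla f\cdot z)\nabla^3f[z,z,z]-\tfrac18\nabla^2(\Gamma_1f)[z,z]+\tfrac14\Gamma_2f.
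\end{equation*}
Both polynomials are even in $z$ and have mean zero for standard normal $z$. For $p_1$, this is Bochner's identity $\Delta\Gamma_1f=2\Gamma_2f+2\nabla f\cdot\nabla\Delta f$. Hence each $p_i$ is a finite sum of terms $\psi(w)\mathrm{He}_\alpha(z)$, where $\psi\in C_c^\infty(\bR^d)$ and $\mathrm{He}_\alpha$ is a Hermite polynomial of degree $|\alpha|\in\{2,4\}$.

Let $I^i_\varepsilon=\int_{J\cap[0,1-\varepsilon]}p_i(w_t,\zeta_t)\,dt$. We claim that, uniformly in $J$,
\begin{equation}\label{eq covariance}
\big|\bE[I^i_\varepsilon I^i_{\varepsilon'}]\big|\le C\varepsilon\qquad\text{for }\varepsilon\le\varepsilon'\text{ and }i=0,1.
\end{equation}
Let $w'$ and $\zeta'$ be the variables that belong to $\varepsilon'$ and a fixed time $s$. Let $a_t$, $b_t$ and $c_t$ be the covariances of one coordinate of $\zeta_t$ with the same coordinate of $w_t$, $w'$ and $\zeta'$, respectively. They lie in $[-1,1]$, and $(w_t-a_t\zeta_t,\,w'-b_t\zeta_t,\,\zeta'-c_t\zeta_t)$ is independent of $\zeta_t$. Integrating by parts $|\alpha|\ge2$ times in $\zeta_t$ therefore yields
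\begin{equation}\label{eq parts}
\big|\bE\big[\psi(w_t)\mathrm{He}_\alpha(\zeta_t)p_i(w',\zeta')\big]\big|\le C(a_t^2+b_t^2+c_t^2).
\end{equation}
We have $2a_t=\varepsilon^{-H}((t+\varepsilon)^{2H}-t^{2H})$. Thus $4a_t^2\le(t+\varepsilon)^{2H}-t^{2H}$ and $\int_0^{1-\varepsilon}a_t^2\,dt\le\varepsilon$. Next, the absolute values of the autocorrelations of fractional Gaussian noise with $H<1/2$ sum to $2$, so its covariance matrices have operator norm at most $2$. For a coordinate $\zeta^1$ of $\zeta$ and any $\eta\in L^2$, this gives $\sum_l\Cov(\zeta^1_{t+l\varepsilon},\eta)^2\le2\Var\eta$. Integrating over $t\in[0,\varepsilon]$, we get $\int_0^{1-\varepsilon}(b_t^2+c_t^2)\,dt\le4\varepsilon$. Now \eqref{eq covariance} follows by integrating \eqref{eq parts} in $t$ and $s$.

We take $\varepsilon=2^{-j}$ and integrate \eqref{eq Taylor}. Replacing $\Gamma_2f(w_t)$ with $\Gamma_2f(X_t)$ costs $\cO(\varepsilon^{3H})$ in $L^2$, and the boundary terms are $\cO(\varepsilon)$. Hence
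\begin{equation}\label{eq expansion}
Q_j^J(H,f(X))=\int_J\Gamma_1f(X_t)\,dt-\frac{\varepsilon^{2H}}4\int_J\Gamma_2f(X_t)\,dt+I^0_\varepsilon+\varepsilon^{2H}I^1_\varepsilon+\cO_{L^2}(\varepsilon^{3H}).
\end{equation}
For general $\varepsilon$, the same calculation proves \eqref{eq intro expansion}. By \eqref{eq covariance} and \eqref{eq expansion}, the value of $\mathsf A_k$ on $J$ differs from $k\int_J\Gamma_1f(X_t)\,dt$ by at most $Ck2^{-2Hk}$ in $L^2$. Moreover, since $H\le1/4$,
\begin{equation*}
\bE\Big[\Big(\sum_{j=1}^n2^{2Hj}I^0_{2^{-j}}\Big)^2\Big]\le C\sum_{j,l=1}^n2^{(j+l)/2-\max(j,l)}\le Cn.
\end{equation*}
The last two terms in \eqref{eq expansion} remain summable over $j$ in $L^2$ after multiplication by $2^{2Hj}$. So the value of $\mathsf B_k$ on $J$ differs from $k\int_J\Gamma_2f(X_t)\,dt$ by at most $Ck2^{-k/2}$ in $L^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, all these differences are almost surely below $1/k$ for large $k$. The assertion follows because the paths of $\Gamma_if(X)$ are H\"older continuous with exponent $H/2$.
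\end{proof}

We now turn to the deterministic part of the argument. Let $T_j(f):=\tr\big((\nabla^2f)^j\big)$, so that $T_2(f)=\Gamma_2f$, and let $\partial_a$ denote the derivative in the direction $a$. From $\frac12\nabla^2\Gamma_1f=(\nabla^2f)^2+\partial_{\nabla f}\nabla^2f$, we obtain
\begin{equation}\label{eq traces}
jT_{j+1}(f)=\frac d{ds}\Big|_{s=0}T_j\Big(f+\frac s2\Gamma_1f\Big)-\Gamma_1\big(f,T_j(f)\big).
\end{equation}
The function being differentiated is a polynomial in $s$ of degree at most $j$. Its derivative at zero is therefore a fixed linear combination of its values at $s=0,\dots,j$. By induction, $T_j(f)$ is given by an expression whenever $f$ is and $j\ge2$.

A single function can have an everywhere degenerate Hessian and still depend on all of its variables, as $|x|$ does. The next lemma shows that this cannot happen for all functions in $\cA$ at once.

\begin{lemma}\label{lemma rank}
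We have $\nu(g)=\max\{\rank\nabla^2f(x):f\in\cA,\ x\in G\}$.
\end{lemma}

\begin{proof}
Denote the maximum by $r$. If a constant vector $a$ satisfies $\partial_ag\equiv0$, then $\partial_af\equiv0$ for all $f\in\cA$. Thus $r\le\nu(g)$.

Choose $f\in\cA$ and an open ball $O\subset G$ on which $M:=\nabla^2f$ has rank $r$. For $x\in O$, let $N_x$ be the kernel of $M(x)$, let $P(x)$ be the orthogonal projection onto $N_x$, and put $\Pi=I-P$. These projections are smooth on $O$.

\textit{Step 1: Every $h\in\cA$ satisfies $\nabla h(x)\perp N_x$.} Let $a\in N_x$ be a unit vector. On $N_x^\perp\oplus\bR a$, the quadratic form $\nabla^2(f+sh)(x)$ has determinant
\begin{equation*}
s\,\nabla^2h(x)[a,a]\det\big(M(x)|_{N_x^\perp}\big)+\cO(s^2).
\end{equation*}
This vanishes for all $s$ by the maximality of $r$, and so $\nabla^2h(x)[a,a]=0$. The same holds for $h^2\in\cA$, and it follows that $\partial_ah(x)=0$.

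\textit{Step 2: Equations along the kernel.} We will use twice that
\begin{equation}\label{eq projection}
\Pi\,\partial_aP=0\quad\Longrightarrow\quad\partial_aP=0.
\end{equation}
Indeed, transposition gives $(\partial_aP)\Pi=0$, and differentiating $P^2=P$ gives $P(\partial_aP)P=0$.

Fix $v\in\bR^d$. Let $V=Pv$, and let $L=DV$, so that $La=(\partial_aP)v$. Differentiating $MV=0$ and using the symmetry of third derivatives, we find
\begin{equation*}
\partial_VM=-ML.
\end{equation*}
Hence $P\,\partial_VM=0$. As $\partial_VM$ is symmetric, we also have $(\partial_VM)P=0$, that is, $\Pi LP=0$. Since $v$ is arbitrary, \eqref{eq projection} shows that $\partial_aP(x)=0$ for all $a\in N_x$. In particular, $\partial_VP=0$, $L\Pi=L$ and $LV=0$. Differentiating the last identity gives
\begin{equation*}
\partial_VL=-L^2.
\end{equation*}
The pseudo-inverse $R=(M+P)^{-1}-P$ of $M$ is smooth and symmetric, and it satisfies
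\begin{equation}\label{eq R}
\partial_VR=-R(\partial_VM)R=\Pi LR,\qquad\partial_V\partial_VR=-\Pi L^2R+\Pi L\Pi LR=0.
\end{equation}

\textit{Step 3: The kernel is constant.} By \eqref{eq traces} and Step 1, all traces $\tr M^{2j}$, $j\ge1$, are constant along the integral curves of $V$. So are the eigenvalues of $M^2$, and hence so is $\tr R^2$. By \eqref{eq R},
\begin{equation*}
0=\partial_V\partial_V\tr R^2=2\,|\partial_VR|^2.
\end{equation*}
Therefore $\Pi LR=0$. Multiplying by $M$ from the right gives $\Pi L=\Pi L\Pi=0$. Since $v$ is arbitrary, \eqref{eq projection} now shows that $P$ is constant on $O$.

By Step 1, $\nabla g$ takes its values on $O$ in a fixed subspace of dimension $r$. By analyticity, it does so on all of $G$. Thus $\nu(g)\le r$.
\end{proof}

\begin{lemma}\label{lemma finite}
There is a deterministic procedure, the same for all models, that returns $\nu(g)$ after finitely many questions of the form ``does this expression vanish identically on $G$?''
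\end{lemma}

\begin{proof}
For a positive semidefinite matrix $A$ and $r\ge1$, let $e_r(A)$ be the $r$th elementary symmetric polynomial of its eigenvalues. It is nonnegative, and it is positive exactly when $\rank A\ge r$.

Let $\cF_0=\{g\}$, and obtain the list $\cF_{j+1}$ from $\cF_j$ by adding all $\Gamma_1(f,h)$ and $\Gamma_2(f,h)$ with $f,h\in\cF_j$. Let $k_j$ be the maximal rank on $G$ of the Gram matrix $(\Gamma_1(f,h))_{f,h\in\cF_j}$. We find $k_j$ by asking about $e_1,e_2,\dots$ of this matrix until the first of them vanishes. As $1\le k_j\le k_{j+1}\le d$, we reach a first $j$ with $k_{j+1}=k_j=:k$.

Choose $f_1,\dots,f_k\in\cF_j$ and an open set $O$ on which they are the first $k$ coordinates of a chart onto a cube. On $O$, the gradient of each member of $\cF_{j+1}$ lies in the span of $\nabla f_1,\dots,\nabla f_k$. Each member is thus a smooth function of $(f_1,\dots,f_k)$. By the chain rule, the class of all such smooth functions is closed under products and $\Gamma_1$. It is also closed under $\Gamma_2$, because
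\begin{align*}
\nabla^2\big(\phi(f_1,\dots,f_k)\big)&=\sum_a\partial_a\phi\,\nabla^2f_a+\sum_{a,b}\partial_a\partial_b\phi\,\nabla f_a\nabla f_b^\top,\\
2\nabla^2f_a[\nabla f_b,\nabla f_c]&=\Gamma_1(f_b,\Gamma_1(f_a,f_c))+\Gamma_1(f_c,\Gamma_1(f_a,f_b))-\Gamma_1(f_a,\Gamma_1(f_b,f_c)).
\end{align*}
It therefore contains the restriction to $O$ of every function in $\cA$.

By Lemma \ref{lemma rank} and analyticity, some $f\in\cA$ has a Hessian of rank $\nu(g)$ at some $x\in O$. Write $f=\phi(f_1,\dots,f_k)$ on $O$. Replacing $\phi$ with its second-order Taylor polynomial does not change the Hessian at $x$. So, if $h_1,\dots,h_l$ lists the members of $\cF_j$ and their products of two factors, then $\nu(g)$ is the maximal rank of the Hessians of the functions $h_c=\sum_ic_ih_i$, $c\in\bR^l$. Put
\begin{equation*}
E_r:=\sum_{c\in\{0,\dots,2r\}^l}e_r\big((\nabla^2h_c)^2\big).
\end{equation*}
This is an expression by Newton's identities and \eqref{eq traces}. At each point of $G$, the summand is a nonnegative polynomial in $c$ of degree at most $2r$, and it vanishes on the grid only if it vanishes for all $c$. Thus $E_r\equiv0$ if and only if $r>\nu(g)$. The procedure asks about $E_1,E_2,\dots$ and stops at the first one that vanishes.
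\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} (a)]
In this proof, all models have $H\le1/4$. Consider a rule that assigns to each model a process $F$ on $[0,1]$ with bounded paths in some fixed $\bR^l$. We call $F$ \textit{estimable} if there are positive numbers $r_n\to0$ and estimators $\wh F_n$, neither depending on the model, such that
\begin{equation*}
\|\wh F_n-F\|_\infty=\cO(r_n)\qquad\text{a.s.\ in every model.}
\end{equation*}
Here, $\wh F_n$ is a step function on a deterministic partition, and its values are Borel functions of $(Y_t)_{t\in\bT_n}$. The implied constant may be random and may depend on the model. Tuples, linear combinations and products of estimable processes are estimable.

Suppose that $F$ is estimable. Suppose also that $\Theta_k$ maps bounded Borel functions to step functions on a partition depending only on $k$, is Lipschitz on bounded sets, and satisfies $\|\Theta_k(F)-F'\|_\infty=\cO(1/\log k)$ almost surely in every model. Then $F'$ is estimable. Indeed, let $L_k$ be the Lipschitz constant of $\Theta_k$ on the ball of radius $k$, and let $k_n\ge2$ tend to infinity so slowly that $L_{k_n}r_n\to0$. Then $\Theta_{k_n}(\wh F_n)$ estimates $F'$ at the rate $L_{k_n}r_n+1/\log k_n$.

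The process $g(X)$ is estimable with $r_n=1/n$, because the difference quotients of $Y$ on $\bT_n$ approximate it to within $\cO(2^{-nH/2})$. Next, $X_1$ has a density, and the zeros of a nontrivial analytic function form a Lebesgue null set. For $f\in\cA$, we therefore have
\begin{equation}\label{eq nonzero}
f\not\equiv0\quad\Longrightarrow\quad\|f(X)\|_\infty>0\quad\bP\text{-a.s.}
\end{equation}
In particular, $\int_0^1\Gamma_1g(X_t)\,dt>0$. By Lemma \ref{lemma expansion}, this integral is the limit of $Q_k^{[0,1]}(H,g(X))$. Hence the maps
\begin{equation*}
\Theta_k(v)=-\frac1{2k}\log_2\max\Big\{4^{-k},\int_0^{1-2^{-k}}\big(v(t+2^{-k})-v(t)\big)^2dt\Big\}
\end{equation*}
satisfy $\Theta_k(g(X))=H+\cO(1/k)$, and $H$ is estimable.

The maps $\mathsf A_k$ and $\mathsf B_k$ are Lipschitz on bounded sets in all of their arguments. So, if $f(X)$ is estimable, Lemma \ref{lemma expansion} shows that $\Gamma_1f(X)$ is estimable, and then that $\Gamma_2f(X)$ is. By polarization and induction, $f(X)$ is estimable for every expression $f$.

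For each expression $f$, fix corresponding $\wh F_n$ and $r_n$, and declare at stage $n$ that $f\equiv0$ if $\|\wh F_n\|_\infty\le\sqrt{r_n}$. By \eqref{eq nonzero}, this answer is almost surely correct for all large $n$. Let $\cN_n$ be the output of the procedure of Lemma \ref{lemma finite} when it is run with these answers, and let $\cN_n=0$ if it has not stopped after $n$ questions. In a given model, the correctly answered procedure asks only finitely many questions. Almost surely, all of them are answered correctly for large $n$, and then $\cN_n(Y)=\nu(g)$.
\end{proof}

\section{Proofs of Theorem \ref{thm ac}, Corollary \ref{cor Bessel} and Theorem \ref{thm main} (b)}\label{sec negative}

We reveal the factors from coarse to fine scales. The conditional expectations of $\pi(X)$ then form a martingale, which we compare with a Gaussian one.
\begin{itemize}
\item Lemma \ref{lemma scales} collects the properties of the decomposition into scales.
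\item Lemma \ref{lemma second order} shows that \eqref{eq submersion} forces the two brackets to agree to first order.
\item Lemma \ref{lemma TV} converts this agreement into a bound in total variation.
\item Both directions of absolute continuity then follow by conditioning on the coarse scales.
\end{itemize}

Let $\mathcal W$ be an $\bR^d$-valued white noise on $(0,\infty)\times\bR$, and let $\xi$ be an independent standard normal vector. Put $k_t(\rho,y)=a_H\rho^{-H}e^{-2\rho^2(t-y)^2}$. For $1\le\tau\le r\le\infty$ with $\tau<\infty$, we define
\begin{equation*}
Z_t^{\tau,r}=\int_{(\tau,r)\times\bR}k_t\,d\mathcal W,\qquad Z^\tau=Z^{\tau,\infty},\qquad\Phi_t^\tau=\xi+\int_{(0,1)\times\bR}(k_t-k_0)\,d\mathcal W+Z_t^{1,\tau}.
\end{equation*}
Each coordinate of $Z^{\tau,r}$ is stationary with covariance function $\int_\tau^r\kappa_\rho(t)\,d\rho$, where
\begin{equation*}
\kappa_\rho(t)=c_H\rho^{-2H-1}e^{-\rho^2t^2}.
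\end{equation*}
We choose $a_H$ such that $c_H=H/\Gamma(1-H)$. Then $2\int_0^\infty(\kappa_\rho(0)-\kappa_\rho(t))\,d\rho=|t|^{2H}$. Hence the process
\begin{equation*}
\Phi:=\Phi^\tau+Z^\tau,
\end{equation*}
which does not depend on $\tau$, has the increments of $W^H$. Its two summands are independent. For finite $r$, the processes $Z^{\tau,r}$ and $\Phi^r$ have versions that are smooth in $t$ and, with all $t$-derivatives, continuous in $(r,t)$. Since they are Gaussian and $\int_0^r\rho^{2j-2H-1}d\rho\le Cr^{2j-2H}$,
\begin{equation}\label{eq derivatives}
\|\partial_t^jZ_t^{\tau,r}\|_{L^p}+\|\partial_t^j\Phi_t^r\|_{L^p}\le C_{j,p}\,r^{j-H},\qquad j\ge1,\ p<\infty.
\end{equation}
A tilde marks the same objects in dimension $m$. We call a path $\phi\in C^2[0,1]$ \textit{$(\tau,\beta)$-regular} if $\|\phi^{(j)}\|_\infty\le\tau^{j-\beta}$ for $j=1,2$. Supremum norms of paths are taken over $[0,1]$.

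\begin{lemma}\label{lemma scales}
\begin{enumerate}
\item[\rm(a)] As $\tau\uparrow\infty$, we have $\bE\|Z^\tau\|_\infty\to0$. For $\beta<H$, the probability that $\Phi^\tau$ is $(\tau,\beta)$-regular tends to one.
\item[\rm(b)] Let $r\ge1$, and let $\Sigma_r$ be the covariance matrix of one coordinate of $Z^r$ at distinct times $t_1,\dots,t_n\in[0,1]$. With a constant depending only on $H$,
\begin{equation*}
\big|\Sigma_r^{-1/2}\big(\psi(rt_i)\big)_{i\le n}\big|^2\le Cr^{2H}\sum_{j=0}^2\int_0^r|\psi^{(j)}(s)|^2ds,\qquad\psi\in C^2[0,r].
\end{equation*}
\item[\rm(c)] For $\tau\ge1$ and $\phi\in C^2([0,1];\bR^d)$, the laws of $\phi+Z^\tau$ and $\Phi$ are equivalent to $\bW_d$. The first law is continuous in total variation as a function of $\phi\in C^2$.
\item[\rm(d)] For $\tau>1$, the law of $\Phi^\tau$ has full support in $C^2([0,1];\bR^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $Z^\tau$ has the law of $(\tau^{-H}Z^1_{\tau t})_t$, and $Z^1$ is stationary, continuous and Gaussian. Thus $\bE\|Z^\tau\|_\infty^p\le C\tau^{1-pH}$. Next, we use $\|h\|_\infty^p\le C(\tau\int_0^1|h|^p+\tau^{1-p}\int_0^1|h'|^p)$. With \eqref{eq derivatives}, it gives $\bE\|\partial_t^j\Phi^\tau\|_\infty^p\le C\tau^{1+p(j-H)}$. Both claims follow by taking $p$ large.

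(b) The spectral density of a coordinate of $Z^1$ is a multiple of $\int_1^\infty e^{-\lambda^2/(4\rho^2)}\rho^{-2H-2}d\rho$. It is therefore bounded below by a multiple of $(1+|\lambda|)^{-2H-1}$, and hence of $(1+\lambda^2)^{-2}$. In particular, $\Sigma_r$ is invertible. Extend $\psi$ to a function in $W^{2,2}(\bR)$. This increases its Sobolev norm by a factor that is bounded for $r\ge1$. Fourier inversion, the Cauchy--Schwarz inequality and scaling give
\begin{equation*}
\Big|\sum_ib_i\psi(rt_i)\Big|^2\le C\|\psi\|^2_{W^{2,2}}\int_\bR\Big|\sum_ib_ie^{\mathrm i\lambda rt_i}\Big|^2\frac{d\lambda}{(1+\lambda^2)^2}\le C\|\psi\|^2_{W^{2,2}}\,r^{2H}\,b^\top\Sigma_rb
\end{equation*}
for all $b\in\bR^n$. This is the assertion.

(c) By (b), $C^2[0,1]$ embeds continuously into the Cameron--Martin space of $Z^\tau$. This proves the continuity, and it shows that the law of $\phi+Z^\tau$ is equivalent to that of $Z^\tau$. Conditioning on $\Phi^\tau$ shows the same for $\Phi$. Finally, $\Phi-\Phi_0$ has the law of $W^H$, and given $\Phi-\Phi_0$, the vector $\Phi_0=\xi+Z_0^1$ has a positive density. So the law of $\Phi$ is equivalent to $\bW_d$.

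(d) The spectral density of $Z^{1,\tau}$ is positive and continuous. Its Cameron--Martin space therefore contains the restrictions of all $L^2$-functions with compactly supported Fourier transform, and these are dense in $C^2[0,1]$. Adding the independent smooth process $\Phi^1$ preserves full support.
\end{proof}

\begin{lemma}\label{lemma second order}
Suppose that $\pi$ satisfies \eqref{eq submersion} near $x$. Then the function $\Psi(y,z):=D\pi(y)D\pi(z)^\top-I_m$ and its first derivatives vanish at $(x,x)$.
\end{lemma}

\begin{proof}
For $a\in\bR^m$, the function $u=a\cdot\pi$ satisfies $|\nabla u|=|a|$, and so $\nabla^2u\,\nabla u=0$. Its gradient flow thus moves along straight lines at constant velocity. Along this flow, $\pi$ has derivative $D\pi D\pi^\top a=a$. For small $a$ and $x_a:=x+D\pi(x)^\top a$, it follows that $\pi(x_a)=\pi(x)+a$. Differentiating in $a$ gives $D\pi(x_a)D\pi(x)^\top=I_m$, whence
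\begin{equation*}
|D\pi(x_a)-D\pi(x)|^2=m-2m+m=0.
\end{equation*}
Differentiating $D\pi(x_a)$ at $a=0$, we get $\nabla^2\pi_i(x)\nabla\pi_j(x)=0$ for all coordinates $\pi_i$ and $\pi_j$ of $\pi$. These vectors are the first derivatives of $\Psi$ at $(x,x)$.
\end{proof}

\begin{lemma}\label{lemma TV}
Let $1/4<\beta<H$. Let $\pi\in C_c^\infty(\bR^d;\bR^m)$ satisfy \eqref{eq submersion} in a neighborhood of a compact set $K$, and put $\pi^r(x)=\bE[\pi(x+Z_0^r)]$. There are numbers $\delta(\tau)$, tending to zero as $\tau\uparrow\infty$, such that
\begin{equation*}
\big|\bP\big(\pi(\phi+Z^\tau)\in A\big)-\bP\big(\pi^\tau(\phi)+\wt Z^\tau\in A\big)\big|\le\delta(\tau)
\end{equation*}
for all $K$-valued $(\tau,\beta)$-regular paths $\phi$ and all Borel sets $A\subset C([0,1];\bR^m)$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ such that \eqref{eq submersion} holds within distance $2\eta$ of $K$. For $r\ge\tau$, let $X^r=\phi+Z^{\tau,r}$, and let $T=\inf\{r\ge\tau:\|Z^{\tau,r}\|_\infty\ge\eta\}$. We work in the filtration generated by $\mathcal W$ on $(0,r)\times\bR$. Since $Z^{\tau,r}$ is the conditional expectation of $Z^\tau$, Doob's inequality gives
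\begin{equation}\label{eq exit}
\bP(T<\infty)\le\bE\|Z^\tau\|_\infty/\eta.
\end{equation}

\textit{Step 1: Comparison of the brackets.} Fix distinct $t_1,\dots,t_n\in[0,1]$ and a smooth function $F:\bR^{mn}\to[0,1]$ with bounded derivatives. No constant below depends on these choices. Since $\partial_r\pi^r=-\frac12\kappa_r(0)\Delta\pi^r$, It\^o's formula in the variable $r$ gives $d\pi^r(X_t^r)=D\pi^r(X_t^r)\,dX_t^r$ for each $t$. Thus
\begin{equation*}
M_r:=\big(\pi^r(X^r_{t_i})\big)_{i\le n}
\end{equation*}
is a bounded continuous martingale with limit $M_\infty=(\pi(\phi(t_i)+Z_{t_i}^\tau))_{i\le n}$. The density of its bracket has the blocks $\kappa_r(t_i-t_j)I_m+(E_r)_{ij}$, where
\begin{equation*}
(E_r)_{ij}=\kappa_r(t_i-t_j)\Psi_r(X^r_{t_i},X^r_{t_j}),\qquad\Psi_r(y,z)=D\pi^r(y)D\pi^r(z)^\top-I_m.
\end{equation*}
Let $\Lambda_r=\Sigma_r\otimes I_m$ be the covariance matrix of $(\wt Z^r_{t_i})_{i\le n}$. Put $F_r(y)=\bE[F(y+\Lambda_r^{1/2}\zeta)]$ for a standard normal vector $\zeta$. We have $\partial_rF_r=\frac12\tr(\partial_r\Lambda_r\nabla^2F_r)$, and $\partial_r\Lambda_r$ has the blocks $-\kappa_r(t_i-t_j)I_m$. A second application of It\^o's formula yields, for $R\ge\tau$,
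\begin{equation}\label{eq Ito}
\bE\big[F_{R\wedge T}(M_{R\wedge T})\big]-F_\tau(M_\tau)=\frac12\,\bE\int_\tau^{R\wedge T}\tr\big(E_r\nabla^2F_r(M_r)\big)\,dr.
\end{equation}
For a fixed symmetric matrix $E$ and $\bar E=\Lambda_r^{-1/2}E\Lambda_r^{-1/2}$, Gaussian integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq Hessian}
\big|\tr\big(E\nabla^2F_r(y)\big)\big|=\big|\bE\big[F(y+\Lambda_r^{1/2}\zeta)(\zeta^\top\bar E\zeta-\tr\bar E)\big]\big|\le\sqrt2\,|\bar E|.
\end{equation}

\textit{Step 2: The size of $\bar E_r=\Lambda_r^{-1/2}E_r\Lambda_r^{-1/2}$.} Let $\gamma_s=X^r_{s/r}$ for $0\le s\le r$. We apply Lemma \ref{lemma scales} (b) first in one variable and then in the other. The resulting factor $r^{4H}$ combines with the factor $r^{-4H-2}$ from $\kappa_r^2$, and we get
\begin{equation}\label{eq HS}
|\bar E_r|^2\le Cr^{-2}\sum_{i,j=0}^2\int_0^r\!\!\int_0^r\Big|\partial_s^i\partial_t^j\Big(\Psi_r(\gamma_s,\gamma_t)e^{-(s-t)^2}\Big)\Big|^2ds\,dt.
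\end{equation}
By \eqref{eq derivatives}, the regularity of $\phi$, and $r\ge\tau$,
\begin{equation}\label{eq gamma}
\|\gamma_s'\|_{L^p}+\|\gamma_s''\|_{L^p}\le C_pr^{-\beta},\qquad\|\gamma_s-\gamma_t\|_{L^p}\le C_pr^{-\beta}|s-t|.
\end{equation}
Since $Z_0^r$ is centered with variance of order $r^{-2H}$, the function $\Psi_r-\Psi$ and its derivatives up to order four are uniformly $\cO(r^{-2H})$. All derivatives of $\Psi$ are bounded. On $\{r<T\}$, Lemma \ref{lemma second order} applies at $\gamma_s$, and so
\begin{equation}\label{eq Psi}
|\Psi_r(\gamma_s,\gamma_t)|\le C\big(|\gamma_s-\gamma_t|^2+r^{-2H}\big),\qquad|D\Psi_r(\gamma_s,\gamma_t)|\le C\big(|\gamma_s-\gamma_t|+r^{-2H}\big).
\end{equation}
For $i,j\le2$, the derivative $\partial_s^i\partial_t^j\Psi_r(\gamma_s,\gamma_t)$ is a sum of terms in which $D^l\Psi_r(\gamma_s,\gamma_t)$, with $0\le l\le4$, is applied to $l$ vectors among $\gamma_s',\gamma_s'',\gamma_t',\gamma_t''$. We use \eqref{eq Psi} for $l\le1$ and the boundedness of $D^l\Psi_r$ for $l\ge2$. By \eqref{eq gamma}, each term has $L^2$-norm at most $Cr^{-2\beta}(1+|s-t|^2)$ on $\{r<T\}$. The Gaussian factor in \eqref{eq HS} makes the integral over $s-t$ converge, while the remaining integration contributes a factor $r$. Therefore,
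\begin{equation}\label{eq key}
\bE\big[\,|\bar E_r|;\ r<T\,\big]\le Cr^{-1/2-2\beta}.
\end{equation}

\textit{Step 3: Conclusion.} The right-hand side of \eqref{eq key} is integrable at infinity because $\beta>1/4$. On $\{T=\infty\}$, we have $F_R(M_R)\to F(M_\infty)$ as $R\uparrow\infty$. So \eqref{eq exit}, \eqref{eq Ito}, \eqref{eq Hessian} and \eqref{eq key} give
\begin{equation*}
\big|\bE[F(M_\infty)]-F_\tau(M_\tau)\big|\le\bE\|Z^\tau\|_\infty/\eta+C\tau^{1/2-2\beta}=:\delta(\tau).
\end{equation*}
The two terms on the left are the expectations of $F$ under the two laws in the assertion. As $F$ and the times $t_i$ are arbitrary, the bound extends to all Borel sets. Finally, $\delta(\tau)\to0$ by Lemma \ref{lemma scales} (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm ac}]
(a) By Lemma \ref{lemma scales} (c), we may replace $\bW_d$ and $\bW_m$ with the laws of $\Phi$ and $\wt\Phi$. Fix $1/4<\beta<\beta'<H$. Once a compact set $K\subset U$ has been chosen, we replace $\pi$ with a map in $C_c^\infty(\bR^d;\bR^m)$ that agrees with it near $K$. For a Borel set $A$, we write
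\begin{equation*}
p_\tau(y)=\bP(y+\wt Z^\tau\in A),\qquad y\in C^2([0,1];\bR^m).
\end{equation*}

Suppose first that $\bW_m(A)=0$. Then $p_\tau\equiv0$ by Lemma \ref{lemma scales} (c). Let $K_0\subset U$ be compact, and let $K\subset U$ be its closed $\eta$-neighborhood for a small $\eta>0$. Conditioning on $\Phi^\tau$ and applying Lemma \ref{lemma TV}, we obtain
\begin{equation*}
\bP\big(\Phi([0,1])\subset K_0,\ \pi(\Phi)\in A\big)\le\bP\big(\|Z^\tau\|_\infty>\eta\big)+\bP\big(\Phi^\tau\text{ is not $(\tau,\beta)$-regular}\big)+\delta(\tau).
\end{equation*}
The right-hand side tends to zero. Exhausting $U$ with sets $K_0$ gives $\mu(A)=0$.

Now let $\iota:\pi(U)\to U$ be a smooth right inverse, and let $A$ be a set of $\pi(U)$-valued paths with $\bW_m(A)>0$. We must show that $\mu(A)>0$. The set $\pi(U)$ is open, and we may assume that all paths in $A$ stay in one compact set $L_0\subset\pi(U)$. Choose compact neighborhoods $L_1$ of $L_0$ and $L_2$ of $L_1$ in $\pi(U)$, and a compact neighborhood $K\subset U$ of $\iota(L_2)$.

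By L\'evy's zero--one law, $p_\tau(\wt\Phi^\tau)\to1_A(\wt\Phi)$ in probability. Together with Lemma \ref{lemma scales} (a), this shows that for every large $\tau$ there is an $L_1$-valued $(\tau,\beta')$-regular path $y$ with $p_\tau(y)>1/2$.

We lift this path to $U$. The maps $\pi^\tau\circ\iota$ converge to the identity in $C^2(L_2)$. For large $\tau$, the contraction principle on balls of a fixed small radius therefore gives smooth right inverses $h_\tau$ of these maps. They are defined near $L_1$, take values in $L_2$, and have first and second derivatives that are bounded uniformly in $\tau$. The path $\phi=\iota\circ h_\tau\circ y$ satisfies
\begin{equation*}
\pi^\tau(\phi)=y\qquad\text{and}\qquad\|\phi^{(j)}\|_\infty\le C\tau^{j-\beta'},\quad j=1,2.
\end{equation*}
For large $\tau$, there is thus a $C^2$-neighborhood of $\phi$ in which every $\psi$ is $K$-valued, is $(\tau,\beta)$-regular and, by Lemma \ref{lemma scales} (c), satisfies $p_\tau(\pi^\tau(\psi))>1/2$. By Lemma \ref{lemma scales} (d), $\Phi^\tau$ lies in this neighborhood with positive probability.

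Choose $\eta>0$ such that the $\eta$-neighborhood of $K$ lies in $U$ and $\pi$ has not been modified there. For each of these $\psi$, Lemma \ref{lemma TV} gives
\begin{equation*}
\bP\big(\pi(\psi+Z^\tau)\in A,\ \|Z^\tau\|_\infty<\eta\big)\ge\tfrac12-\delta(\tau)-\bP\big(\|Z^\tau\|_\infty\ge\eta\big).
\end{equation*}
This is positive for large $\tau$, and so $\mu(A)>0$.

(b) For a real continuous path $v$, let $\mathsf A(v)=\lim_k\mathsf A_k(H,v)$ and $\mathsf B(v)=\lim_k\mathsf B_k(H,v,\mathsf A(v))$ whenever these uniform limits exist. By Lemma \ref{lemma expansion} for linear $f$, the functional $\mathsf B$ vanishes at every coordinate of $\bW_m$-almost every path. By the same lemma, $\mathsf B(\pi_i\circ x)=|\nabla^2\pi_i|^2\circ x$ for $\bW_d$-almost every $U$-valued path $x$. Since $x(0)$ has a density, this is almost surely nonzero for some $i$. Hence $\mu\perp\bW_m$.
\end{proof}

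\begin{proof}[Proof of Corollary \ref{cor Bessel}]
(a) Let $P^T_{d,r}$ be the law of the fractional Bessel process on $[0,T]$, restricted to the strictly positive paths. By self-similarity, Theorem \ref{thm ac} holds on $[0,T]$. We apply it to $\pi(x)=|x|$ on $\bR^d\setminus\{0\}$, with the right inverse $y\mapsto(y,0,\dots,0)$. If $\chi_d$ denotes the law of $|\xi|$, rotation invariance gives
\begin{equation*}
\int_0^\infty P^T_{d,r}\,\chi_d(dr)\ \sim\ \int_0^\infty P^T_{1,r}\,\chi_1(dr).
\end{equation*}
Both sides are disintegrations with respect to the initial value of the path. Hence $P^T_{d,r}\sim P^T_{1,r}$ for almost every $r$, and we fix one $r_0>0$ for which this holds for all rational $T$. A continuous path that is positive on $[0,T]$ is positive on a slightly longer interval. For arbitrary $T>0$, we therefore have
\begin{equation*}
P^T_{d,r_0}(A)=\sup\big\{P^{T'}_{d,r_0}(v|_{[0,T]}\in A):T'>T\text{ rational}\big\},
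\end{equation*}
and likewise in dimension one. So $P^T_{d,r_0}\sim P^T_{1,r_0}$ for all $T>0$. Rescaling from $T=(r_0/r)^{1/H}$ gives the equivalence on $[0,1]$ for every $r>0$.

Now let $d\ge4$, and choose $\beta\in(1/4,H)$ and $a\in(0,1)$. Suppose that $x_0+W^H$ has a zero in $[a,1]$. By H\"older continuity with an exponent larger than $\beta$, for every large $n$ there is a point $k/n\in[a,1]$ with $|x_0+W^H_{k/n}|\le n^{-\beta}$. This has probability $\cO(n^{1-d\beta})\to0$. Since $a$ is arbitrary, there is almost surely no zero.

(b) For $f(x)=|x|^2$, we have $\Gamma_2f=4d$. By Lemma \ref{lemma expansion}, $\mathsf B(v^2)\equiv4d$ for $P_{d,r}$-almost every path $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} (b)]
Write $x=(x',x_d)$ and $x_0=(x_0',b)$. After relabeling the coordinates, we may assume that $\partial g/\partial x_d\not\equiv0$. On the connected open set $G^*=\bR^{d-1}\times(\bR^q\setminus\{0\})$, consider the real-analytic function
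\begin{equation*}
g^*(x',z)=g\big(x',\,b+|z|-1\big).
\end{equation*}
Let $X^*=(X',Z)$ be a fractional Brownian motion in $\bR^{d-1}\times\bR^q$ with $X'_0=x_0'$ and $Z_0=(1,0,\dots,0)$. By Corollary \ref{cor Bessel}, $X^*$ stays in $G^*$ almost surely, and the law of $|Z|-1$ is absolutely continuous with respect to that of a one-dimensional fractional Brownian motion started at zero. Since $X'$ and $Z$ are independent, the law of $(X',b+|Z|-1)$ is absolutely continuous with respect to the law of $X$. This carries over to $g^*(X^*)$ and $g(X)$, and then to their antiderivatives. Convergence in probability is preserved under an absolutely continuous change of measure.

It remains to count the factors. By analyticity, there are $x'$ and $\rho>0$ such that $c:=(\partial g/\partial x_d)(x',b+\rho-1)\ne0$. For every unit vector $u\in\bR^q$,
\begin{equation*}
\nabla g^*(x',\rho u)-\nabla g^*(x',-\rho u)=(0,2cu).
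\end{equation*}
Thus $\nu(g^*)\ge q$.
\end{proof}

\end{document}
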